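# Linear-Size Quantifier-Free Encodings of Binary Arithmetic and Ternary Equational Relational Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relational contract constrains several procedure calls at once. In the verification condition generator of Blatter, Kosmatov, Prevosto and Le Gall, it becomes a quantified hypothesis in front of a main condition of linear size. Instantiating a contract of arity $k$ on $N$ calls produces $N^k$ formulas. We ask whether the quantifiers can be removed without this blow-up.

Fix a quantifier-free contract in linear arithmetic in which each dereference and each equation between memories stays within one run. We encode all its instances exactly, in quantifier-free linear arithmetic with arrays, with size $O(N^{\lceil k/2\rceil})$. This is linear for every such contract on two calls. If runs are linked only by equations between two runs, the size drops to $O(N^{\lceil k/3\rceil})$, which is linear for transitivity. Allowing inequalities between two runs costs at most a polylogarithmic factor.

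We also prove lower bounds for exact encodings. One dereference across runs can force size $N^k$. Without auxiliary arrays, monotonicity, non-interference and transitivity have optimal size $\Theta(N\log N)$.

## 1 Introduction

A deductive verifier turns an annotated program into formulas for an automated prover. When each procedure has an ordinary contract, a call contributes one copy of that contract. A verification condition generator (VCGen) in the style of Flanagan and Saxe [2] can therefore produce a compact formula, and quantifier-free annotations lead to a quantifier-free query.

Blatter et al. [1] extend such a VCGen to *relational contracts*, which specify several calls together. Their main verification condition has linear size and records each call with a predicate. Each relational contract is supplied as a hypothesis that quantifies over all tuples of recorded calls.

*Motivation.* This hypothesis leaves the prover to find the relevant tuples. The standard complete method is to instantiate it on all of them [3]. The query is then quantifier-free again, but it is quadratic for monotonicity and cubic for transitivity. We ask whether a VCGen that uses relational contracts can be *both* linear in size and quantifier-free.

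**Example 1 (transitivity).** Suppose that a program calls a comparison procedure $N$ times. The $i$-th call has symbolic arguments $a_i,b_i$ and Boolean result $r_i$. The transitivity contract contributes

$$\bigwedge_{i,j,l}\big(b_i=a_j\land a_i=a_l\land b_j=b_l\land r_i\land r_j\ \Rightarrow\ r_l\big).$$

This formula forbids a kind of triangle in a graph with $N$ edges. The graph is unknown when the formula is generated.

It would be unsound to require instead that the answers agree with some transitive relation. Consider a procedure that answers true on $(0,1)$, $(1,2)$ and $(2,3)$, answers false on $(0,3)$, and diverges elsewhere. It satisfies the contract under partial correctness. We will express the displayed formula exactly, using auxiliary variables and $O(N)$ symbols. ∎

*Approach.* We count the tuples that violate the contract and assert that the count is zero. One integer variable can hold a vector of $O(N)$ counters, and one addition updates them all. This lets us count triangles with linearly many additions, case distinctions, and multiplications and divisions by short numerals. We then reduce the contracts to triangle counting.

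*Contributions.* For each fixed contract of arity $k$ in the following classes, defined in Section 2.2, we obtain an exact quantifier-free encoding (Theorem 1).

| Class | Atoms that link different runs | Size on $N$ calls |
|---|---|---|
| arithmetic | linear equations and inequalities | $O(N^{\lceil k/2\rceil})$ |
| pairwise | the same, on two runs at a time | $O(N^{\lceil k/3\rceil})$, times $\log^{O(1)}N$ if $3\mid k$ |
| equational | linear equations on two runs at a time | $O(N^{\lceil k/3\rceil})$ |

All three classes allow nested dereferences within a run. For binary arithmetic and ternary equational contracts, the relational hypotheses of [1] can thus be eliminated with only a constant-factor increase in size (Corollary 1).

We also prove three limits on exact encodings:

- With a dereference across runs, full instantiation can be optimal (Theorem 2).
- Without auxiliary arrays, one extra logarithmic factor suffices. It is necessary for monotonicity, non-interference and transitivity (Theorem 3).
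- Even for equational contracts, the exponent must grow linearly with $k$, unless a non-uniform nondeterministic form of the exponential time hypothesis fails (Theorem 4).

These results concern the size of formulas. They do not imply that a solver runs faster on the smaller formulas.

*Outline.* Section 2 describes the verification conditions and defines encodings. Section 3 constructs the counting formulas, and Section 4 applies them to contracts. Section 5 proves the lower bounds. Sections 6 and 7 discuss related work and remaining questions.

## 2 Verification Conditions with Relational Hypotheses

### 2.1 States and Ground Formulas

We write $[n]=\{0,\dots,n-1\}$. As in [1], a *memory state* is a function $\sigma:\mathbb N\to\mathbb N$, and $\mathit{set}(\sigma,a,v)$ is the state obtained by writing $v$ at address $a$. We use the words memory and array interchangeably.

Numeric terms and memory terms are given by

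$$t::=c\mid x\mid t+t\mid c\cdot t\mid m(t),\qquad m::=\sigma\mid \mathit{set}(m,t,t),$$

where $c$ is a numeral, $x$ a variable over $\mathbb N$, and $\sigma$ a memory variable. A *ground formula* is a Boolean combination of atoms $t=t'$, $t<t'$ and $m=m'$. This is quantifier-free linear arithmetic with arrays, whose satisfiability problem is in NP (see [6]).

The *size* of a formula is the number of nodes of its syntax tree. All numerals in our encodings are bounded by a polynomial in $N$. They therefore take $O(\log N)$ bits, as do the variable names.

### 2.2 Relational Contracts

A *run* is a pair $\rho=(\sigma,\sigma')$ of an initial and a final state. A relational contract of *arity* $k$ attaches a precondition and a postcondition to a sequence of procedure names $(y_1,\dots,y_k)$. We identify the contract with the implication $\varphi(\rho_1,\dots,\rho_k)$ from the former to the latter. Throughout, $\varphi$ is ground and its only variables are these $2k$ states.

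An *observation* of run $s$ is a numeric term with no variables other than $\sigma_s$ and $\sigma'_s$. An example is $\sigma'_s(\sigma_s(1))+2\cdot\sigma_s(3)$.

**Definition 1 (Classes of contracts).** A contract is:

- *arithmetic* if every atom that mentions several runs is an equation or inequality between sums of observations;
- *pairwise* if it is arithmetic and every atom mentions at most two runs;
- *equational* if it is pairwise and every atom that mentions two runs is an equation.

Atoms within one run are unrestricted, and so is the Boolean structure.

**Example 2.** Monotonicity and a basic form of non-interference are binary arithmetic contracts:

$$\begin{aligned}
\varphi_{\rm mon}&\triangleq\ \sigma_1(1)\le\sigma_2(1)\Rightarrow\sigma'_1(2)\le\sigma'_2(2),\\
\varphi_{\rm ni}&\triangleq\ \sigma_1(1)=\sigma_2(1)\Rightarrow\sigma'_1(2)=\sigma'_2(2).
\end{aligned}$$

So are their versions with any fixed number of arguments, Lipschitz conditions for the maximum norm with a fixed rational constant, and the contract linking two summations in [1, Fig. 5].

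Transitivity is ternary and equational. With arguments at addresses 1 and 2 and the result at address 3, it reads

$$\begin{aligned}
\varphi_{\rm tr}\triangleq\ &\sigma_1(2)=\sigma_2(1)\land\sigma_1(1)=\sigma_3(1)\land\sigma_2(2)=\sigma_3(2)\\
&\land\ \sigma'_1(3)>0\land\sigma'_2(3)>0\ \Rightarrow\ \sigma'_3(3)>0.\qquad∎
\end{aligned}$$

### 2.3 Proof Obligations and Encodings

Fix finitely many relational contracts. The VCGen of [1] records a call to $y$ with run $\rho$ by an atom, which we write $C(y,\rho)$. Its relational hypothesis $\mathcal H$ is the conjunction, over the contracts, of

$$\forall\rho_1,\dots,\rho_k.\quad C(y_1,\rho_1)\land\dots\land C(y_k,\rho_k)\Rightarrow\varphi(\rho_1,\dots,\rho_k).$$

As in the worked example [1, Fig. 8], all call atoms refer to one procedure environment, which we omit. We read $C$ as an uninterpreted predicate, as a prover without access to the procedure bodies would. Validity in this reading implies validity in every procedure environment, which is what the soundness theorem [1, Thm. 4] requires.

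Each proof obligation has the form $\mathcal H\Rightarrow W$. The generator builds $W$ from conjunctions, universal quantifiers over states, and implications $p\Rightarrow\cdots$. Call atoms occur only in the premises $p$, and positively there. After replacing the quantified states by fresh variables, the obligation is therefore to refute

$$\mathcal H\land\Theta,\tag{1}$$

where all call atoms occur positively in $\Theta$.

Suppose that the annotations are ground and the program multiplies only by constants. Then $\Theta$ is ground apart from its call atoms, once each truncated subtraction is named by a fresh variable. For the main condition of [1], the size of $\Theta$ is linear in that of the annotated commands and the property. The auxiliary condition can be larger, so we measure our overhead relative to $\Theta$.

**Definition 2 (Encoding).** Let $\varphi$ have arity $k$. Take $k$ lists of $N$ runs $\rho_{s,i}$ with numeric flags $g_{s,i}$, where $1\le s\le k$ and $i\in[N]$. Put

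$$\mathit{Inst}^\varphi_N\triangleq\bigwedge_{i_1,\dots,i_k\in[N]}\Big(\bigwedge_{s=1}^k g_{s,i_s}=1\ \Rightarrow\ \varphi(\rho_{1,i_1},\dots,\rho_{k,i_k})\Big).$$

An *encoding of $\varphi$ on $N$ calls* is a ground formula $E$, with auxiliary numeric and memory variables $\bar z$, such that $\exists\bar z.\,E$ is equivalent to $\mathit{Inst}^\varphi_N$.

A flag records whether a call takes place, which matters for calls under conditionals.

Let $C(f_i,\rho_i)$, for $i\in[N]$, be the call atoms of $\Theta$. Form $\Theta^\circ$ by replacing the $i$-th one with $g_i=1$, where $g_i$ is fresh. For each contract $\varphi$ on $(y_1,\dots,y_k)$, take an encoding with fresh auxiliary variables. In it, substitute $\rho_i$ for $\rho_{s,i}$. Substitute $g_i$ for $g_{s,i}$ if $f_i=y_s$, and $0$ otherwise. Call the result $E^\varphi$.

**Lemma 1.** *Formula (1) is satisfiable if and only if $\Theta^\circ\land\bigwedge_\varphi E^\varphi$ is satisfiable.*

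*Proof.* Given a model of (1), let $g_i\in\{0,1\}$ be the truth value of $C(f_i,\rho_i)$. Then $\Theta^\circ$ and all instances hold, so the encodings can be satisfied.

Conversely, interpret $C$ as $\{(f_i,\rho_i)\mid g_i=1\}$. The encodings imply $\mathcal H$. The $i$-th call atom is true whenever $g_i=1$, so $\Theta$ follows from $\Theta^\circ$ by positivity. ∎

This is the usual locality argument [3]. Our task is to improve on the encoding $\mathit{Inst}^\varphi_N$ itself.

## 3 Counting Related Calls

A *gadget* for a function $f$ is a ground formula $G(\bar x,\bar y,\bar z)$ such that, for every $\bar x$ in the domain of $f$,

$$(\exists\bar z.\,G)\iff\bar y=f(\bar x).$$

Gadgets compose by conjunction, with fresh variables for intermediate values, and their sizes add. Addition, comparison, case distinction and multiplication by a numeral have gadgets of constant size. So does Euclidean division by a positive numeral $c$, through $x=c\cdot q+r\land r<c$. Multiplication by a value in $\{0,1\}$ is a case distinction.

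A *table* is a list of rows, each with a constant number of numeric fields. A *key* is a tuple of fields, possibly empty. Tuples are ordered lexicographically. The values of the fields are unbounded.

### 3.1 Sorting, Ranking, and Aggregation

**Lemma 2.** *The following operations on tables with $O(n)$ rows have gadgets of size $O(n)$.*

1. Sorting: *output the rows in nondecreasing order.*
2. Ranking: *replace each key by the number of distinct smaller keys.*
3. Aggregation: *given keys $\kappa_i$ with weights $w_i$, and query keys $\lambda_j$, output $\sum_{i:\,\kappa_i=\lambda_j}w_i$ for every $j$.*

*Proof.* (1) Let the rows be $(r_{i,1},\dots,r_{i,b})$ for $i\in[n]$. Use auxiliary numbers $\pi_i$ and memories $T_0,\dots,T_b$. For all $i,j\in[n]$ and $1\le c\le b$, assert

$$\pi_i<n,\qquad T_0(\pi_i)=i,\qquad T_c(\pi_i)=r_{i,c},\qquad o_{j,c}=T_c(j).$$

Also assert that the output rows satisfy $o_j\le o_{j+1}$ for $j<n-1$. The constraints on $T_0$ make $\pi$ injective, hence a permutation of $[n]$. So the output is the sorted table. Conversely, any sorting permutation gives a solution.

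(2) Append to each key its original index, and sort. Scan the result with a counter that increases whenever the key changes. Sort again by original index.

(3) Sort the rows $(\kappa_i,0,i,w_i)$ and $(\lambda_j,1,j,0)$ together. Compute a running sum of the last field, restarting whenever the key changes. Each query follows all data rows with its key, so it receives the required sum. A second sort, by tag and index, moves the answers to fixed positions. ∎

### 3.2 Triangles

Consider three tables with rows

$$(e_i,u_i,v_i),\qquad(e'_j,v'_j,w'_j),\qquad(e''_l,w''_l,u''_l).$$

In each row, the first component is a flag in $\{0,1\}$ and the other two are keys. A *path* is a triple $(i,j,l)$ whose three flags are 1 and for which $v_i=v'_j$ and $w'_j=w''_l$. It is a *triangle* if also $u_i=u''_l$.

Repeated aggregation counts paths. To count triangles, we must also remember where each path starts. We store this information in an exponent.

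**Lemma 3 (Triangle counting).** *For tables with at most $n$ rows each, the number of triangles has a gadget of size $O(n)$.*

*Proof.* Rank the keys $u_i$ and $u''_l$ together. We may then assume that they belong to $[m]$, where $m=2n$. Let $X$ be the numeral $n^3+1$.

Compute $P_0=1$ and $P_{a+1}=X\cdot P_a$ for $a\in[m]$. Aggregating the weights $P_a$ with keys $a$, on the queries $u_i$, gives every $X^{u_i}$. With three more aggregations, compute

$$\begin{aligned}
W_i&=e_i\,X^{u_i},&
W'_j&=e'_j\sum_{i:\,v_i=v'_j}W_i,\\
W''_l&=e''_l\sum_{j:\,w'_j=w''_l}W'_j,&
S_a&=\sum_{l:\,u''_l=a}W''_l\quad(a\in[m]).
\end{aligned}$$

Thus $S_a$ is the sum of $X^{u_i}$ over all paths $(i,j,l)$ with $u''_l=a$. Now apply Horner's rule, with $H_0=0$ and $H_{a+1}=X\cdot H_a+S_a$. This gives

$$H_m=\sum_{a\in[m]}S_aX^{m-1-a}=\sum_{\text{paths }(i,j,l)}X^{\,m-1+u_i-u''_l}.\tag{2}$$

All exponents in (2) are nonnegative. There are at most $n^3<X$ paths, so no carry occurs in base $X$. The digit of $H_m$ at position $m-1$ is therefore the number of paths with $u_i=u''_l$. We extract it by $m$ successive divisions by $X$.

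We have used one ranking, four aggregations and $O(n)$ gadgets of constant size. ∎

The powers of $X$ are values of variables and are never written in the formula. No two variables are ever multiplied.

### 3.3 Comparisons

We next allow inequalities between the tables. We compare numbers digit by digit, and let the third table enumerate the relevant digits of the other two.

**Lemma 4 (Comparison counting).** *Take three tables with flags in $\{0,1\}$ and at most $n$, $n$ and $n'$ rows, where $1\le n'\le n$. Fix $d\ge1$ comparisons $a_c<b_c$, each between fields of two different tables. Let $2\le B\le2n$ and $B^h\ge2n$. The number of triples of flagged rows that satisfy all $d$ comparisons has a gadget of size*

$$O\big(h^d(n+n'B^{2d})\big).$$

*Proof.* By duplicating fields, assume that no field occurs in two comparisons. For each $c$, rank the values of $a_c$ and $b_c$ together. All compared values then lie in $[2n]\subseteq[B^h]$. For each such value $a$ and each $\ell\in[h]$, compute

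$$\mathrm{dig}_\ell(a)=\lfloor a/B^\ell\rfloor\bmod B,\qquad\mathrm{pre}_\ell(a)=\lfloor a/B^{\ell+1}\rfloor.$$

Successive divisions by $B$ do this in total size $O(hn)$. We have $a<b$ if and only if some $\ell\in[h]$ satisfies

$$\mathrm{pre}_\ell(a)=\mathrm{pre}_\ell(b)\ \land\ \mathrm{dig}_\ell(a)<\mathrm{dig}_\ell(b).\tag{3}$$

Such an $\ell$ is unique, being the most significant position at which $a$ and $b$ differ. It thus suffices to count, for each $(\ell_1,\dots,\ell_d)\in[h]^d$, the triples in which every comparison $c$ satisfies (3) at position $\ell_c$, and to add these counts.

Fix such a vector. Each compared field now has one relevant prefix and one relevant digit. For a row $r$ of table $s$, let $\delta(r)$ list its relevant digits. Let $p_{st}(r)$ list its relevant prefixes for the comparisons with table $t$, in order of $c$. Form an instance of Lemma 3 as follows.

- A row $r_1$ of the first table keeps its flag. Its keys are $u=(p_{13}(r_1),\delta(r_1))$ and $v=p_{12}(r_1)$.
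- A row $r_2$ of the second table keeps its flag. Its keys are $v'=p_{21}(r_2)$ and $w'=(p_{23}(r_2),\delta(r_2))$.
- A row $r_3$ of the third table is copied once for every pair $(\alpha,\beta)$ of digit tuples of the same lengths as $\delta(r_1)$ and $\delta(r_2)$. The copy has keys $w''=(p_{32}(r_3),\beta)$ and $u''=(p_{31}(r_3),\alpha)$. It is flagged when $r_3$ is flagged and $\alpha,\beta,\delta(r_3)$ satisfy all $d$ digit inequalities.

In a triangle, equality of the keys forces $\alpha=\delta(r_1)$, $\beta=\delta(r_2)$ and all the prefix equations. The third flag enforces the digit inequalities. Hence the triangles correspond bijectively to the triples to be counted.

The new third table has at most $n'B^{2d}$ rows. Applying Lemma 3 to each of the $h^d$ vectors gives the bound. ∎

## 4 Compact Encoding of Relational Contracts

We can now state the main result. The constants in the bounds depend on the contract only.

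**Theorem 1 (Compact encodings).** *Fix a contract $\varphi$ of arity $k$, and let $N\ge2$.*

1. *If $\varphi$ is arithmetic, it has an encoding of size $O(N^{\lceil k/2\rceil})$.*
2. *If $\varphi$ is pairwise, it has an encoding of size $O(N^{\lceil k/3\rceil})$ when $3\nmid k$. When $3\mid k$, it has one of size $O(N^{k/3}\log^dN)$, where $d$ depends only on $\varphi$.*
3. *If $\varphi$ is equational, it has an encoding of size $O(N^{\lceil k/3\rceil})$.*

*Proof.* **Tables.** Divide the $k$ runs into three groups, some of which may be empty. In case 1, use groups of sizes $\lceil k/2\rceil$, $\lfloor k/2\rfloor$ and $0$. In cases 2 and 3, make the sizes as equal as possible, with the third group smallest. In every case, each atom of $\varphi$ mentions at most two groups.

For a group of $q$ runs, build a table with $N^q$ rows, one for each choice of an index $i_s\in[N]$ for every run $s$ in the group. Call a row *active* if all its flags $g_{s,i_s}$ equal 1. Then $\mathit{Inst}^\varphi_N$ says that no triple of active rows satisfies $\neg\varphi$. Let $n$ be the length of the longest table and $n'$ that of the third.

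An atom that mentions two groups can be written

$$a^++b^-\bowtie a^-+b^+,\qquad{\bowtie}\in\{=,<\},$$

where $a^\pm$ are sums of observations from one group and $b^\pm$ from the other. Let $o$ be the sum of all values of $a^-$ and $b^-$ over their tables. Add to these tables the fields

$$a=o+a^+-a^-,\qquad b=o+b^+-b^-.$$

They are natural numbers, computed by gadgets of total size $O(n)$. The atom is equivalent to $a\bowtie b$.

**Cases 1 and 2.** We use the equivalences

$$\begin{aligned}
\neg(a<b)&\iff b<a+1,\\
a=b&\iff a<b+1\ \land\ b<a+1,\\
a\ne b&\iff a<b\ \lor\ b<a.
\end{aligned}$$

After adding the fields $a+1$ and $b+1$, they let us write $\neg\varphi$ as a fixed disjunction of conjunctions. Each conjunction consists of literals within single groups and strict comparisons between fields of different tables. By adding comparisons $0<1$ between constant fields, assume that each has exactly $d\ge1$ comparisons.

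For each conjunction, flag the active rows that satisfy the literals of their group. Apply Lemma 4 and assert that the count is zero. Together, these gadgets and assertions form an encoding. It remains to choose $B$ and $h$.

In case 1, and in case 2 with $3\nmid k$, we have $n'\le n/N$. Take

$$B=\lceil N^{1/(2d)}\rceil,\qquad h=2d(k+1).$$

Then $2\le B\le N$ and $B^h\ge N^{k+1}\ge2n$. Moreover, $B^{2d}\le4^dN$ and $h$ is constant. The size is therefore $O(n)$, as claimed.

In case 2 with $3\mid k$, take $B=2$ and $h=\lceil\log_2(2n)\rceil$. The size is $O(n\log^dn)$, with $n=N^{k/3}$.

**Case 3.** Write the truth value of $\neg\varphi$ as a multilinear polynomial, with integer coefficients, in the truth values of its atoms. Each monomial is a conjunction of atoms within single groups and of equations between two tables.

For a given monomial, flag the active rows that satisfy the atoms of their group. For each pair of tables, collect the equations between them into one equation between keys. Lemma 3 then counts the active triples that satisfy the monomial, in size $O(n)$.

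The number of violations is a fixed integer combination of these counts. We assert that it is zero, moving the terms with negative coefficients to the other side. The total size is $O(n)=O(N^{\lceil k/3\rceil})$. ∎

The construction is explicit, and its numerals are $N^{O(1)}$. Combining it with Lemma 1 answers the question of the introduction for the usual contracts.

**Corollary 1 (Linear ground verification conditions).** *Fix finitely many contracts, each either arithmetic of arity at most two or equational of arity three. Consider an obligation (1) in which $\Theta$ is ground apart from its call atoms. It is equisatisfiable with an explicitly constructed ground formula of size $O(|\Theta|)$.*

*In particular, suppose that the annotations and the property are ground and that the commands multiply only by constants. Then the main relational verification condition of [1], with the call predicate uninterpreted, reduces to a ground unsatisfiability query of size linear in the annotated commands and the property.*

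*Proof.* The formula $\Theta$ has $N\le|\Theta|$ call atoms. Each contract has an encoding of size $O(N+1)$, by Theorem 1 if $N\ge2$ and by direct instantiation otherwise. Apply Lemma 1. ∎

**Example 3.** For the formula of Example 1, one application of Lemma 3 suffices. Take the tables with rows

$$(r_i,a_i,b_i),\qquad(r_j,a_j,b_j),\qquad(\neg r_l,b_l,a_l).$$

Their triangles are exactly the violations of transitivity. The $N^3$ implications thus amount to the vanishing of one digit of the number (2). ∎

## 5 Limits of Compact Encodings

The lower bounds below concern encodings in the sense of Definition 2, that is, replacements for the hypothesis that are exact whatever the surrounding formula.

### 5.1 Dereferences Across Runs

Theorem 1 does not allow an address computed in one run to be read in the memory of another. This restriction cannot simply be dropped.

**Theorem 2 (Optimality of full instantiation).** *For $k\ge2$, every encoding on $N$ calls of the contract*

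$$\sigma_1\big(\sigma_2(0)+\dots+\sigma_k(0)\big)=0$$

*has size at least $N^k$.*

*Proof.* Set all flags to 1 and all final states to zero. For $s\ge2$, let $\sigma_{s,i}$ hold $iN^{s-2}$ at address 0, and zero elsewhere. The sums in the contract then range over exactly $[N^{k-1}]$. Let $\sigma_{1,i}$ be zero on $[N^{k-1}]$ and equal to $i+1$ elsewhere. All instances hold, so these values extend to a solution of any encoding $E$.

Say that a memory has *class* $i\in[N]$ if it equals $i+1$ at all but finitely many addresses. A memory has at most one class, and changing one cell does not affect whether it has a given class. Using the values in our solution, mark pairs as follows.

- For each subterm $m(t)$ or $\mathit{set}(m,t,t')$ of $E$ with $m$ of class $i$, mark $(i,a)$, where $a$ is the value of $t$.
- For each false atom $m=m'$ with both sides of class $i$, mark $(i,a)$ for one address $a$ at which they differ.

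There is at most one mark per node. If $|E|<N^k$, some pair $(i,a)\in[N]\times[N^{k-1}]$ is unmarked. Write 1 at address $a$ in every memory variable of class $i$, including the auxiliary ones.

By induction on terms, every numeric term keeps its value, every memory term of class $i$ undergoes the same write, and every other memory term is unchanged. The induction uses the fact that no memory of class $i$ is read or updated at $a$.

True memory equations therefore remain true. A false one remains false in each of the three possible cases. If neither side has class $i$, nothing changes. If exactly one side has class $i$, this is still so. If both do, they still differ at the marked address.

Thus $E$ still holds. Among the inputs, only $\sigma_{1,i}$ has changed, and now $\sigma_{1,i}(a)=1$. This violates an instance, a contradiction. ∎

### 5.2 Encodings Without Auxiliary Memories

Call an encoding *scalar* if memory terms occur in it only inside copies of the observations and single-run atoms of the contract, applied to the input runs. For the contracts displayed in Example 2, a scalar encoding is a formula of pure linear arithmetic in the flags, arguments and results of the calls, with auxiliary numeric variables.

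**Theorem 3 (Scalar encodings).** *The bounds of Theorem 1 hold for scalar encodings with one additional factor $\log N$. For each of $\varphi_{\rm mon}$, $\varphi_{\rm ni}$ and $\varphi_{\rm tr}$, the least size of a scalar encoding is $\Theta(N\log N)$.*

*Proof.* **Upper bound.** We used auxiliary memories only for sorting. For $n$ a power of two, a Beneš network realizes every permutation of $n$ inputs with $O(n\log n)$ two-input switches [7]. Pad the table with tagged dummy rows that sort last. Express each switch as the disjunction of its two settings, and require the output to be sorted. This gives a sorting gadget of size $O(n\log n)$ without memories.

**Lower bound.** We use the midpoint argument of Lubin, Vielma and Zadik [8]. Let $E$ be a scalar encoding, and regard the input cells as numeric variables. Colour each solution by the parity of every variable of $E$ and, for every atom, the sign of the difference of its two sides. There are at most $3^{|E|}$ colours. The midpoint of two solutions of the same colour consists of natural numbers and gives every atom the same truth value. It is therefore a solution.

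It suffices to find $2^{\Omega(N\log N)}$ inputs that satisfy all instances, such that the midpoint of any two is integral and violates an instance. Let $r=\lfloor N/3\rfloor$. We use the same calls in every list, flag them all, and fill the remaining positions with fixed unflagged calls.

For $\varphi_{\rm mon}$ and $\varphi_{\rm ni}$, take $2r$ fixed calls with argument and result $(j,j^2)$, for $j\in[2r]$. Given $c\in[r]^r$, add the $r$ calls $(2c_i,4c_i^2)$. All these calls lie on the graph of an increasing function, so all instances hold. If $c_i\ne c'_i$, the midpoint contains a call with argument $j=c_i+c'_i<2r$ and result

$$2c_i^2+2c_i'^{\,2}>j^2.$$

Together with the fixed call $(j,j^2)$, it violates both contracts. Hence $3^{|E|}\ge r^r$.

For $\varphi_{\rm tr}$, let $q=\lfloor\sqrt r\rfloor$. Take fixed calls that answer true on $(0,1)$ and on $(1,4^a+4^b)$ for $0\le a<b<q$. There are at most $2r$ of them. Given $c\in[q]^r$, add $r$ calls that answer false on $(0,2\cdot4^{c_i})$. A violation would require $2\cdot4^{c_i}=4^a+4^b$ with $a<b$, which is impossible. If $c_i\ne c'_i$, however, the midpoint answers false on $(0,4^{c_i}+4^{c'_i})$, which violates transitivity. Hence $3^{|E|}\ge q^r$. ∎

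### 5.3 Growth with the Arity

For $k\ge2$, consider the equational contract

$$\chi_k\triangleq\neg\bigwedge_{1\le s<t\le k}\sigma_s(t)=\sigma_t(s).$$

Our last bound is conditional. Its hypothesis is a non-uniform nondeterministic form of the exponential time hypothesis, in the spirit of [9].

**Theorem 4 (Growth of the exponent).** *Assume that, for some $\varepsilon>0$, the unsatisfiable 3-CNF formulas with $m$ clauses are not recognized by nondeterministic circuits of size $O(2^{\varepsilon m})$. Then there is $\delta>0$ such that no $\chi_k$ has encodings of bit length $O(N^{\delta k})$.*

*Proof.* Ground satisfiability is in NP. So it has nondeterministic circuits of size $O(L^c)$ on formulas of bit length $L$, for some absolute constant $c\ge1$. Put $\delta=\varepsilon/(4c)$, and suppose that some $\chi_k$ has encodings of bit length $O(N^{\delta k})$. Every flag must occur in an encoding, so $\delta k\ge1$.

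Given a 3-CNF formula, split its clauses into $k$ blocks of at most $\lceil m/k\rceil$ clauses. Put $N=8^{\lceil m/k\rceil}$. In list $s$, create one call for each assignment to the variables of block $s$, and flag it if the assignment satisfies the block. Pad the list with unflagged calls. At address $t$ of the initial state of a call, store the binary code of its assignment restricted to the variables shared by blocks $s$ and $t$.

A flagged tuple violates $\chi_k$ exactly when its assignments agree pairwise, that is, when they combine into a satisfying assignment. Conjoin the encoding with equations that fix these flags and cells. The result is satisfiable if and only if the 3-CNF formula is unsatisfiable.

The equations are produced by a circuit of size $Nm^{O(1)}$, and the encoding can be hard-wired. The conjunction has bit length $N^{\delta k}m^{O(1)}=2^{3\delta m}m^{O(1)}$. We obtain nondeterministic circuits of size $2^{3c\delta m}m^{O(1)}=O(2^{\varepsilon m})$, contrary to the assumption. ∎

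## 6 Related Work

*Verification Conditions and Instantiation.* Flanagan and Saxe [2] remove the blow-up caused by control flow. Blatter et al. [1] combine their method with relational contracts and prove soundness, keeping the relational hypotheses quantified. Complete finite instantiation, as in Lemma 1, belongs to the theory of local extensions developed by Sofronie-Stokkermans [3]. Bansal et al. [4] generate the instances incrementally. For multivariate monotonicity, the recent eager method of Huvar, Jonáš and Pastva [5] adds quadratically many instances in the worst case. Theorem 1 gives linear size for any fixed number of arguments.

*Compact Encodings.* Bryant and Velev [10] reduce the transitivity constraints of equality logic. Subercaseaux [11] compresses pairwise constraints with biclique covers. Both work with a graph that is known when the formula is generated, whereas our graphs depend on symbolic values.

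Checking the consistency of many accesses by sorting them is an established technique [12]. The digit decomposition (3) is the one underlying range trees, including those of large fan-out [13]. These two known ideas together would give size $N\log^{O(1)}N$ for binary arithmetic contracts, with an exponent depending on the contract. Our reduction to triangles removes all these logarithms. Splitting a tuple into two or three groups is also classical [14,15].

*Triangles and Long Integers.* Detecting triangles through matrix products goes back to Itai and Rodeh [16]. The algorithm of Alon, Yuster and Zwick [17] takes time $O(N^{2\omega/(\omega+1)})$ on $N$ edges, where $\omega$ is the matrix multiplication exponent. That bound is at least $N^{4/3}$ for every possible value of $\omega$, so simulating this algorithm would not yield Lemma 3.

Packing a vector into an integer is Kronecker substitution. The closest use that we know is by Korec and Wiedermann [18], who verify dense matrix products with quadratically many operations, including multiplications of long integers. Künnemann [19] studies that problem with short words. Lemma 3 is linear in the number of edges and multiplies only by a short numeral, which keeps it within linear arithmetic. We are not aware of earlier linear-size exact encodings for the transitivity contract or for all binary arithmetic contracts.

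## 7 Conclusion

For fixed binary arithmetic and ternary equational contracts, the quantified relational hypotheses of [1] can be replaced by ground formulas with only a constant-factor increase in size. This covers monotonicity, non-interference on a fixed set of variables, and transitivity. For exact encodings, forbidding auxiliary memories costs exactly a logarithmic factor on the three basic examples, and one dereference across runs can make full instantiation optimal.

Two questions about size remain open. We do not know whether the polylogarithmic factor for ternary pairwise contracts is necessary, or whether every ternary arithmetic contract has a subquadratic encoding. The encodings have been neither mechanized nor implemented. Their constants can grow at least exponentially with the contract, and even in the linear cases their solutions contain integers of order $N\log N$ bits. Whether solvers can benefit from them needs an experimental study.
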